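# A Short Proof of the Characterization of Single-Link Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang introduced the algorithm LIM as an abstraction of single-link search for belief networks. He proved that it returns an I-map of every domain model satisfying Composition and Strong Transitivity. His proof goes through pseudo-independent models, separation in junction trees, and an induction along chains of cliques. We prove the same theorem by one induction on the number of variables.

A chordal graph that is not complete has two nonadjacent simplicial nodes. Deleting either of them leaves an I-map by induction, and a single application of one of the two axioms supplies the independence that is still missing. Disconnected graphs need no separate treatment.

**Keywords:** belief networks, learning, conditional independence, chordal graphs.

## 1 Introduction

Many algorithms build a belief network by adding one link at a time, and some domain models defeat such a search [9]. To study which models it can handle, Xiang [8] defined the algorithm LIM. His main result [8, Corollary 18] is that LIM returns an I-map whenever the model satisfies Composition and Strong Transitivity.

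The proof in [8] first restricts attention to generally dependent models. It shows that these are not pseudo-independent, so that the learned graph is connected. It then translates separation in the graph into separation in a junction tree. Finally, it extends independence from adjacent cliques to distant cliques, to larger conditioning sets, and to arbitrary sets of variables. We know of no other proof of this result.

The closest later results concern searches with more moves. Chickering and Meek [2] show that Composition suffices for greedy search over equivalence classes of directed acyclic graphs. Auvray and Wehenkel [1] treat search over chordal graphs with both additions and deletions, for models represented exactly by an undirected graph. Neither result carries over to LIM, which can fail on a model meeting both of their assumptions [8, Example 6].

In this paper, we give a shorter proof of Xiang's theorem in its full generality. The key observation is that the halting condition of LIM survives the deletion of a simplicial node. The only structural result on chordal graphs that we use is a classical lemma of Dirac, and we include its proof in the Appendix.

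Section 2 fixes the terminology. Section 3 describes LIM and its halting condition. The theorem is proved in Section 4, and the two proofs are compared in Section 5.

## 2 Background

Let $M$ be a *probabilistic domain model* (PDM), that is, a joint distribution over a finite set $N$ of discrete variables. For disjoint $X,Y,Z\subseteq N$, we write $I(X,Z,Y)$ when $X$ and $Y$ are conditionally independent given $Z$. This holds trivially if $X$ or $Y$ is empty. We often write $x$ for $\{x\}$. The following rules are valid in every PDM [6], and we use the first without mention.

**Symmetry** $I(X,Z,Y)\Longrightarrow I(Y,Z,X)$.

**Decomposition** $I(X,Z,Y\cup W)\Longrightarrow I(X,Z,Y)$.

**Weak Union** $I(X,Z,Y\cup W)\Longrightarrow I(X,Z\cup W,Y)$.

**Contraction** $I(X,Z,Y)\ \&\ I(X,Z\cup Y,W)\Longrightarrow I(X,Z,Y\cup W)$.

Let $G$ be an undirected graph on a set $U\subseteq N$. A set $Z$ *separates* $X$ from $Y$ if every path from $X$ to $Y$ meets $Z$. The graph is an *I-map* of $M$ if $I(X,Z,Y)$ holds for all disjoint $X,Y,Z\subseteq U$ such that $Z$ separates $X$ from $Y$. We write $\mathrm{adj}(x)$ for the set of neighbors of $x$, and $G-x$ for the graph with $x$ deleted.

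A set of nodes is *complete* if its members are pairwise adjacent. A node $x$ is *simplicial* if $\mathrm{adj}(x)$ is complete. A graph, connected or not, is *chordal* if every cycle of length at least four has a chord. Induced subgraphs of a chordal graph are chordal.

**Lemma 1 (Dirac [4])** *A chordal graph that is not complete has two nonadjacent simplicial nodes.*

## 3 LIM and Its Halting Condition

For distinct nonadjacent nodes $x$ and $y$, put $C_{xy}=\mathrm{adj}(x)\cap\mathrm{adj}(y)$. LIM [8] considers two types of missing links $\{x,y\}$:

1. No path joins $x$ and $y$. In this case $C_{xy}=\emptyset$.
2. $C_{xy}$ is nonempty, is complete, and separates $x$ from $y$.

Beginning with the graph on $N$ that has no links, LIM repeatedly adds a link of either type for which $I(x,C_{xy},y)$ fails. It halts when there is no such link. We assume nothing about the order in which links are chosen.

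Only the following property of the output will be needed.

**Definition 2** *A missing link $\{x,y\}$ is* testable *if $C_{xy}$ separates $x$ from $y$. A graph on a subset of $N$ is* stable *if it is chordal and $I(x,C_{xy},y)$ holds for each of its testable links.*

Lemma 3 shows that the output has this property. Its first half is Theorem 1 of [8], with essentially the same argument. See also [3] on link additions that preserve chordality.

**Lemma 3** *Every graph returned by LIM is stable.*

Proof:

The initial graph is chordal, and each added link $\{x,y\}$ is testable. A new cycle consists of this link and an old path from $x$ to $y$, so it contains some $c\in C_{xy}$. Unless the cycle is a triangle, $\{x,c\}$ or $\{c,y\}$ is a chord. Thus the graph remains chordal.

Now let $\{x,y\}$ be testable in the final graph. The set $C_{xy}$ is complete, since nonadjacent $u,v\in C_{xy}$ would give a chordless cycle $x-u-y-v-x$. Hence the link has type 1 or type 2. Because LIM has halted, $I(x,C_{xy},y)$ holds. □

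The next lemma makes induction on the nodes possible.

**Lemma 4** *If $G$ is stable and $s$ is simplicial in $G$, then $G-s$ is stable.*

Proof:

The graph $G-s$ is chordal. Let $\{x,y\}$ be testable in $G-s$. Since $x$ and $y$ are nonadjacent, they are not both neighbors of $s$, so $C_{xy}$ is the same in both graphs. Any path from $x$ to $y$ through $s$ can skip $s$, because the nodes before and after $s$ are adjacent. Hence $C_{xy}$ also separates $x$ from $y$ in $G$, and $I(x,C_{xy},y)$ follows. □

## 4 Characterization of LIM-learnable Models

The two axioms assumed in [8] are as follows.

**Definition 5** *For disjoint sets of variables $X,Y,Z,V,W$:*

**Composition:** $I(X,Y,Z)\ \&\ I(X,Y,W)\Longrightarrow I(X,Y,Z\cup W)$.

**Strong Transitivity:** $I(X,Y\cup V,Z)\ \&\ I(Y,Z\cup V,W)\Longrightarrow I(X,Y\cup V,Z\cup W)$.

We shall use Strong Transitivity only with $X,Y,Z,W$ nonempty. In particular, we do not rely on the degenerate instances with $Y=Z=\emptyset$, which would make all variables independent.

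Lemma 6 tells us when a simplicial node can be put back into an I-map. It holds in every PDM. It is a standard fact, a special case of the step by which Verma and Pearl [7] build an I-map one variable at a time.

**Lemma 6** *Let $a$ be a simplicial node of a graph $G$ on $U$, and let $A=\mathrm{adj}(a)$. If $G-a$ is an I-map of $M$ and $I(a,A,U\setminus(A\cup a))$ holds, then $G$ is an I-map of $M$.*

Proof:

Let $Z$ separate $X$ from $Y$ in $G$. Enlarge $X$ to all nodes reachable from $X$ by paths avoiding $Z$, and then enlarge $Y$ to $U\setminus(X\cup Z)$. The separation persists, so by Decomposition we may assume $X\cup Y\cup Z=U$.

The complete set $A\cup a$ cannot meet both $X$ and $Y$, so assume that it misses $Y$. Put $X'=X\setminus a$ and $Z'=Z\setminus a$. Then
$$I(Y,Z',X')\qquad\text{and}\qquad I(Y,Z'\cup X',a).$$
The first holds because $G-a$ is an I-map. The second follows from the assumed independence by Weak Union, since $A\subseteq Z'\cup X'$. Contraction gives $I(Y,Z',X'\cup a)$. If $a\in X$, this is $I(Y,Z,X)$. If $a\in Z$, Weak Union turns it into $I(Y,Z,X)$. □

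We can now prove the main result.

**Theorem 7** *Let $M$ be a PDM satisfying Composition and Strong Transitivity. Then every stable graph $G$ on a set $U\subseteq N$ is an I-map of $M$.*

Proof:

We use induction on $|U|$. A complete graph is trivially an I-map. Otherwise, Lemma 1 gives nonadjacent simplicial nodes $a$ and $b$. Put
$$A=\mathrm{adj}(a),\qquad B=\mathrm{adj}(b),\qquad R=U\setminus(A\cup\{a,b\}),$$
with the names chosen so that $|A|\le|B|$. By Lemma 4 and induction, both $G-a$ and $G-b$ are I-maps. By Lemma 6, it suffices to prove
$$I(a,A,R\cup b).\tag{1}$$
Since $A$ separates $a$ from $R$ in $G-b$, we already have
$$I(a,A,R).\tag{2}$$

*Case 1: $A\subseteq B$.* Then $C_{ab}=A$, and this set separates $a$ from $b$. Stability gives $I(a,A,b)$. Composition combines this with (2) to give (1).

*Case 2: there is a node $y\in A\setminus B$.* Since $|A|\le|B|$, the set $B\setminus A\subseteq R$ is also nonempty. Put $V=A\setminus y$. In $G-a$, the nodes $y$ and $b$ are nonadjacent, and $R\cup V$ consists of all the other nodes. Therefore
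$$I(y,R\cup V,b).\tag{3}$$
Statements (2) and (3) are the premises of Strong Transitivity with $X=a$, $Y=y$, $Z=R$ and $W=b$. Its conclusion is (1). □

Lemma 3 and Theorem 7 together give Xiang's theorem.

**Corollary 8 ([8, Corollary 18])** *If a PDM $M$ satisfies Composition and Strong Transitivity, then every graph that LIM returns on $M$ is an I-map of $M$.*

## 5 Remarks

The argument above shares only the chordality step with the original proof. It dispenses with the reduction to generally dependent models and with the analysis of pseudo-independence and connectivity [8, Theorems 8, 9 and 14]. It needs neither the existence of junction trees nor their separation theorem [8, Theorem 13]. The three successive extensions of independence [8, Lemmas 15 and 16, Theorem 17] are replaced by the step from (2) to (1), together with Lemmas 4 and 6. The saving comes from the induction hypothesis: $G-a$ and $G-b$ are full I-maps, so (2) and (3) can be read directly from them.

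The two cases of Theorem 7 match two failures of LIM exhibited in [8]. For three variables that are pairwise but not mutually independent [8, Example 2], the graph with no links is stable, and the inference in Case 1 fails. In [8, Example 10], the path $x-y-z-w$ is stable. There the inference in Case 2 fails, with $a=x$, $b=w$ and $R=\{z\}$.

Theorem 7 does not depend on how the graph was found. It therefore also applies when LIM starts from an arbitrary chordal graph, and to any other search that ends in a stable graph. The proof uses probability only through the four rules of Section 2, and so requires no positivity assumption.

## Appendix: Proof of Dirac's Lemma

The following is a version of the classical argument, included to keep the paper self-contained.

**Lemma 1** *A chordal graph that is not complete has two nonadjacent simplicial nodes.*

Proof:

We use induction on the number of nodes of the graph $G$. It suffices to show that every node $v$ that is nonadjacent to some other node is nonadjacent to some simplicial node other than itself. Applying this once gives a simplicial node $a$, and applying it to $a$ gives the second.

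Let $D$ be a component of the graph obtained by deleting $v$ and $\mathrm{adj}(v)$. Let $S$ be the set of nodes outside $D$ that have a neighbor in $D$, so that $S\subseteq\mathrm{adj}(v)$. If $s,t\in S$ were nonadjacent, a shortest path from $s$ to $t$ with interior in $D$ would form, with $v$, a chordless cycle of length at least four. Hence $S$ is complete.

The subgraph $H$ induced on $D\cup S$ omits $v$. By induction, $H$ is complete or has two nonadjacent simplicial nodes, which cannot both lie in $S$. In either case, some node of $D$ is simplicial in $H$. This node has the same neighbors in $G$ as in $H$, so it is simplicial in $G$ and nonadjacent to $v$. □
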